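# Sticky Ties: Conformal Calibration Cheaper Than Every Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When calibration labels are costly, a conformal predictor deployed on $n$ examples pays both for its labels and for the size of its prediction sets. Ilyas et al. (2026) give a stopping rule whose total cost approaches that of the best fixed calibration size. We ask how far *below* that benchmark a valid procedure can go.

For marginal coverage and scores with $J$ equally sized levels, we show that the minimax excess cost over an oracle that knows the distribution is $\Theta(\min\{\sqrt{nJ},\,n^{2/3}\})$. Already for $J=2$, there is a distribution on which every fixed-size procedure, even one tuned to that distribution, pays $n^{2/3}$ up to a logarithmic factor. On generic distributions our algorithm pays $O(\log n)$, with an explicit constant that is optimal under a separation condition. The algorithm rests on a new way of breaking ties: a tied calibration score counts only if its example was covered when it arrived. Finally, we show that a training-conditional guarantee rules out these savings.

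## 1. Introduction

Conformal prediction turns a score function and a labeled calibration set into prediction sets that miss the true label with probability at most $\alpha$. Ilyas et al. (2026) proposed charging for the whole pipeline. Among $n$ examples, each labeled example costs $1$, and each remaining example costs the normalized size of its prediction set. Their stopping rule comes within $\tilde O(n^{2/3})$ of the best fixed calibration size in hindsight.

That benchmark treats stopping as a way to discover a good sample size. A stopping rule can also spend different numbers of labels on different *answers*.

This matters when scores have ties, as they do for top-$j$ sets and for the verbalized confidences of a language model. The most efficient valid predictor then randomizes between two adjacent thresholds. Suppose that the larger one has miscoverage $\alpha-\theta$, with $\theta$ small. Establishing that the smaller one may be used at all takes about $1/\theta^2$ labels. But the smaller one should be returned only with probability of order $\theta$. A procedure that paid for the evidence only on those runs would use about $1/\theta$ labels on average.

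The difficulty is that $\theta$ is unknown, and the rare answer must still be returned with almost exactly the right probability. We obtain this probability from the order in which the labels arrive.

**Contributions and roadmap.**

1. Section 3 defines the *price* of a procedure: its total cost in excess of an oracle's.
2. Section 4 introduces sticky tie-breaking and a stopping rule with finite-sample, distribution-free marginal coverage. It determines the minimax price and the optimal constant of $\log n$. It also gives lower bounds for fixed sample sizes and for training-conditional coverage.
3. Section 5 presents the two lemmas behind the analysis.
4. Section 6 transfers the upper bounds to dataset labeling.

## 2. Related Work

**Calibration with costly labels.** Our objective comes from Ilyas et al. (2026), who treat continuous scores and training-conditional coverage. We treat discrete scores and marginal coverage. Theorem 4.6 shows that our rates require this change of guarantee.

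Scharfstein and Kuchibhotla (2026) seek coverage at every stopping time, whereas we design a single stopping time. Yu et al. (2026) save verifications within a fixed calibration sample. Wu and Rus (2026) find the optimal mean time to certify one frozen policy. Qiao et al. (2026) compute an exact fixed-sample minimax value for one randomized decision. To our knowledge, the optimal total cost of marginally valid sequential calibration has not been determined before.

**Quadratic savings from random sample sizes.** The gap between $1/\theta$ and $1/\theta^2$ is known elsewhere. Following Nacu and Peres (2005), Huber (2016) simulates a $Cp$-coin from a $p$-coin, for $Cp\le1-\epsilon$, with an optimal $\Theta(C/\epsilon)$ expected flips. Hopkins et al. (2024) use a random threshold to test coins replicably with linear expected overhead; see also Aamand et al. (2025).

These are the closest precedents for our square-root rate. The direct analogue of a random threshold is to draw the usual tie-breaking variable first. This puts a p-value near $\alpha$ with positive probability density even on easy distributions. Sticky p-values avoid $\alpha$, which is what yields the logarithmic price.

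**Sequential tests and random walks.** We stop when a longer run is unlikely to change the decision, as in sequential Monte Carlo testing (Gandy, 2009). Our p-values form oscillating random walks (Kemperman, 1974), and we find their law by a cyclic argument in the style of Dvoretzky and Motzkin (1947). The lower bounds use the change-of-measure methods of Lai and Robbins (1985) and Kaufmann et al. (2016).

## 3. Problem Formulation

Pairs $(X,Y)$ are i.i.d., $|\mathcal Y|=K$, and $\alpha\in(0,1)$ is fixed. We write $\mathrm{kl}$ for binary relative entropy and $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$.

### 3.1. Split Conformal Prediction with Ties

The score $s(x,y)$ takes values in $\{1,\dots,J\}$, which we call *levels*. Put $S=s(X,Y)$ and $T_j(x)=\{y:s(x,y)\le j\}$, and define

$$h_j=\frac{\mathbb E|T_j(X)|}{K},\qquad w_j=h_j-h_{j-1},\qquad v_j=\Pr(S>j),\qquad \pi_j=\Pr(S=j).$$

The sizes $0=h_0<\dots<h_J=1$ do not depend on labels, and we regard them as known. Let $w=\min_jw_j$. For top-$j$ sets, $J=K$ and $w_j=1/K$. For use in Section 6 we also allow the value $S=0$, which is always covered.

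Given $m$ scores, let $G_m(j)$ count those greater than $j$ and $E_m(j)$ those equal to $j$. Let $U$ be an independent uniform variable on $(0,1)$. Smoothed split conformal prediction includes level $j$ when

$$G_m(j)+U\,(E_m(j)+1)>\alpha(m+1).\tag{1}$$

Its marginal miscoverage is at most $\alpha$ (Vovk et al., 2005).

### 3.2. Cost Minimization with Marginal Coverage

A *procedure* observes $S_1,S_2,\dots$ and independent randomness. It stops after $\hat m\le n$ labels and returns $T_{\hat\jmath}$. It is *valid* if $\mathbb E v_{\hat\jmath}\le\alpha$ for every law of $S$.

Let $V$ be the piecewise-linear curve through the points $(h_j,v_j)$, and let $h^\star=\min\{h:V(h)\le\alpha\}$. An oracle attains size $h^\star$ without labels by mixing two adjacent thresholds.

**Definition 3.1 (Price).** The price of a procedure is

$$R_n:=\mathbb E[\hat m+(n-\hat m)h_{\hat\jmath}]-nh^\star=\mathbb E[\hat m(1-h_{\hat\jmath})]+n(\mathbb Eh_{\hat\jmath}-h^\star).\tag{2}$$

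For cost bounds, but not for validity, we use the discrete form of the monotone density ratio assumption of Ilyas et al.

**Assumption 3.2.** The ratio $\pi_j/w_j$ is nonincreasing in $j\ge1$. Equivalently, $V$ is convex.

Under this assumption, Jensen's inequality gives $\mathbb Eh_{\hat\jmath}\ge h^\star$ for every valid procedure. Both terms on the right of (2) are then nonnegative.

## 4. A Stopping Rule That Beats Hindsight

### 4.1. Sticky Conformal Prediction

For each level $j\ge1$, set $N_0(j)=0$ and

$$p_m(j)=\frac{U+N_m(j)}{m+1},\qquad N_m(j)=N_{m-1}(j)+\mathbf 1\{S_m>j\}+\mathbf 1\{S_m=j,\ p_{m-1}(j)>\alpha\}.$$

Since $N_m(j+1)\le G_m(j)\le N_m(j)$, these p-values are nonincreasing in $j$. The *sticky predictor* is $T_{j_m}$, where $j_m=\#\{j:p_m(j)>\alpha\}$.

A tie counts exactly when its example was covered on arrival, so each tie reinforces the current decision. This feedback introduces no bias.

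**Theorem 4.1 (Exact law).** *Fix $m$. Conditionally on the multiset $\{S_1,\dots,S_m\}$, the sticky predictor has the same law as the smoothed predictor (1). In particular, $\mathbb Ev_{j_m}\le\alpha$.*

### 4.2. Design of the Stopping Rule

For $n\ge2$, set

$$H=\big\lfloor\max\{\sqrt{nw},n^{1/3}\}\big\rfloor,\qquad M=H^2,\qquad \ell_m=\log\frac{n(m+1)(m+2)}{\alpha(1-\alpha)},$$

$$q=\min\Big\{1,\frac{10}{\alpha H}\Big\},\qquad \gamma=\sqrt{\frac{\log(2n/\alpha)}H},\qquad Z_m(j)=(m+1)(p_m(j)-\alpha).$$

Level $j$ is *settled* at time $m$ if

$$(m+1)\,\mathrm{kl}(p_m(j),\alpha)\ge\ell_m\qquad\text{or}\qquad|Z_m(j)|\ge H.\tag{3}$$

Let $\tau$ be the first time at which every level is settled, capped at $M\le n$.

> **Algorithm 1: Sticky calibration**
>
> 1. With probability $2/n$, return $T_J$ without querying.
> 2. Otherwise, with probability $q$, run an *audit*. Query $H$ labels. Return $T_J$ if $|G_H(j)/H-\alpha|\le2\gamma$ for some $0\le j\le J$, and return $T_{j_H}$ if not.
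> 3. Otherwise, query labels until time $\tau$ and return $T_{j_\tau}$.

Step 3 does the work. Steps 1 and 2 offset the small bias caused by stopping.

**Theorem 4.2 (Validity).** *Algorithm 1 is valid for every $n\ge2$, with no assumption on the law of $S$.*

**Theorem 4.3 (Main Theorem).** *There are constants $C_\alpha,c_\alpha>0$, depending only on $\alpha$, such that:*

*(a) Under Assumption 3.2, Algorithm 1 has $R_n\le C_\alpha\min\{\sqrt{n/w},\,n^{2/3}\}$.*

*(b) Let $\alpha\le1/4$, $J\ge3$, $n\ge512$ and $w_j=1/J$. Every valid procedure has $R_n\ge c_\alpha\min\{\sqrt{nJ},\,n^{2/3}\}$ at some law satisfying Assumption 3.2.*

We next fix the law and let $n$ grow. Call a law *strict* if $v_0>\alpha$ and the ratios $\pi_j/w_j$ are positive and strictly decreasing. Define $k$ by $v_k\le\alpha<v_{k-1}$, and call a strict law *generic* if $v_k<\alpha$.

The oracle puts weight $\rho_{k-1}=(\alpha-v_k)/\pi_k$ on $T_{k-1}$ and weight $\rho_k=1-\rho_{k-1}$ on $T_k$. For a generic law with $2\le k\le J-1$, put

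$$I_j=\min\{\mathrm{kl}(v_{j-1},\alpha),\,\mathrm{kl}(v_{j+1},\alpha)\},\qquad \Gamma=\sum_{j\in\{k-1,k\}}\frac{\rho_j(1-h_j)}{I_j}.$$

**Theorem 4.4 (Optimal constant).**

*(a) At every generic law, Algorithm 1 has $R_n=O(\log n)$. If $2\le k\le J-1$, then $\limsup R_n/\log n\le\Gamma$.*

*(b) Consider any sequence of valid procedures with $R_n\le n^{o(1)}$ at every generic law. Then $\liminf R_n/\log n\ge\Gamma$ at each generic law with $3\le k\le J-2$ and*

$$\frac{\pi_i/w_i}{\pi_{i+1}/w_{i+1}}>\frac{\alpha(1-v_i)}{v_i(1-\alpha)}\qquad\text{for }i=k,k+1.\tag{4}$$

### 4.3. Fixed Sizes and Training-Conditional Coverage

The next two theorems allow the procedure to be tuned to the true law, provided that its coverage guarantee holds at every law.

**Theorem 4.5 (Fixed sizes).** *Fix a strict law with $k\le J-1$, and consider valid procedures that use a deterministic number of labels.*

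*(a) If $v_k=\alpha$, then $R_n\ge c\,(n^2/\log n)^{1/3}$ for large $n$, where $c>0$ does not depend on the procedure.*

*(b) If $v_k<\alpha$, then $\liminf R_n/\log n\ge(1-h^\star)/\mathrm{kl}(\alpha,v_k)$.*

In case (a), Algorithm 1 pays $O(\sqrt n)$, which is polynomially less than the best fixed size in hindsight.

In case (b), let $v_k=\alpha-\theta$ with $\theta\downarrow0$, keeping the other $v_j$ fixed. The fixed-size constant grows like $\theta^{-2}$, while $\Gamma$ grows like $\theta^{-1}$. For example, take $\alpha=0.1$, $(v_{k-2},\dots,v_{k+1})=(0.4,0.2,0.09,0.03)$ and $h_k\approx0$. The two constants are then about $1690$ and $184$.

**Theorem 4.6 (Training-conditional coverage).** *Allow a procedure to return a mixture of thresholds, with size $\hat h$ and miscoverage $\hat v$. Suppose that $\Pr(\hat v\le\alpha)\ge3/4$ at every law. At each strict law with $2\le k\le J-1$, there is $c>0$ such that, for large $n$,*

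$$\Pr\big(\hat m+(n-\hat m)\hat h\ge nh^\star+cn^{2/3}\big)\ge1/4.$$

This bound is stated in probability because such a procedure can lower its expected cost by spending its failure probability on the empty set.

## 5. Analysis of the Stopping Rule

Fix a level $j$ and write $Z_m=Z_m(j)$. Then $Z_0=U-\alpha$. According as the next score is below, above or equal to $j$, it applies the map

$$f_{\rm low}(z)=z-\alpha,\qquad f_{\rm high}(z)=z+1-\alpha,\qquad f_{\rm tie}(z)=z+\mathbf 1\{z>0\}-\alpha.$$

So $Z$ is a Markov chain with drift $a=v_{j-1}-\alpha$ above zero and drift $b=v_j-\alpha$ below zero, where $a-b=\pi_j$.

### 5.1. Time Spent Undecided

An ordinary driftless walk spends time of order $H^2$ in $(-H,H)$ before leaving. The sticky walk spends at most $2H/\pi_j$ there in expectation, whatever its drifts.

**Lemma 5.1 (Occupation bound).** *For every bounded interval $I$, $\ \pi_j\sum_{m\ge0}\Pr(Z_m\in I)\le|I|$.*

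*Proof.* Let $\mu$ be Lebesgue measure, $\nu$ the law of $Z_0$, and $\mathsf P$ the transition kernel. The maps $f_{\rm low}$ and $f_{\rm high}$ preserve $\mu$. The map $f_{\rm tie}$ opens the gap $(-\alpha,1-\alpha]$, so it sends $\mu$ to $\mu-\nu$. Hence $\mu=\mu\mathsf P+\pi_j\nu$. Iterating gives $\mu=\mu\mathsf P^N+\pi_j\sum_{m<N}\nu\mathsf P^m$ for every $N$. ∎

### 5.2. Reversals and Cost Comparison

Consider the chain run forever. Let $A_j^-$ be the event that $Z_m<0$ and the first condition in (3) holds for some $m$, and that $Z$ is positive at some later time. Define $B_j^-$ in the same way from the second condition. Define $A_j^+$ and $B_j^+$ by reversing the signs.

**Lemma 5.2 (Reversals).** *For every law of $S$ and every $H\ge6$:*

*(a) $\Pr(A_j^-)\le\alpha/n$ and $\Pr(A_j^+)\le1/n$.*

*(b) $\Pr(B_j^-)\le e^{-8|v_j-\alpha|(H-1)}$ and $\Pr(B_j^+)\le e^{-8|v_{j-1}-\alpha|(H-1)}$.*

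*(c) $\sum_j\pi_j\Pr(B_j^\pm)\le5/H$ for either sign.*

*Proof sketch of Theorem 4.3(a).* By Lemma 5.2, stopping at $\tau$ instead of $M$ adds $O(1/H)$ to the expected size. By Theorem 4.1, the predictor at time $M$ has excess size $O(1/H)$. At most three levels have miscoverage near $\alpha$, and by Lemma 5.1 each is unsettled for $O(H/w)$ steps in expectation. The price is therefore $O(\min\{H^2,H/w\}+n/H)$. Full proofs appear in Appendices A and B.

## 6. Connection to PAC Labeling

In the problem of Candès et al. (2025), each example receives either a model's label or an expert's. Suppose that the model reports one of $J$ confidence levels, with level $1$ the least confident. Following the reduction of Ilyas et al., let $S=0$ if the model is correct, and let $S$ be the confidence level otherwise.

Rule $j$ sends levels $1,\dots,j$ to the expert. Let $h_j$ be the probability of a query under this rule. Then $v_j$ is the probability that an error remains, and $\pi_j/w_j$ is the error rate at level $j$.

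**Corollary 6.1.** *Algorithm 1 produces a dataset whose expected fraction of wrong labels is at most $\alpha$. If the error rate is nonincreasing in confidence, it makes at most $nh^\star+C_\alpha\min\{\sqrt{n/w},n^{2/3}\}$ expert queries in expectation.*

*Proof.* The examples after time $\hat m$ are independent of the output. The expected error fraction is therefore $\mathbb E[(n-\hat m)v_{\hat\jmath}]/n$, and the expected number of queries is $\mathbb E[\hat m+(n-\hat m)h_{\hat\jmath}]$. Apply Theorems 4.2 and 4.3(a). ∎

## A. Proofs of Validity and the Upper Bounds

### Proof of Theorem 4.1

Fix $j$, abbreviate $G=G_m(j)$ and $E=E_m(j)$, and put $\Sigma=\alpha(m+1)-G$. Both predictors are thresholds. It therefore suffices to show that $Z_m\le0$ has conditional probability $\mathrm{clip}(\Sigma/(E+1))$. Given the multiset, the word $x_1\cdots x_m$ over $\{\text{low},\text{high},\text{tie}\}$ is a uniformly random arrangement.

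Define *withdrawals* $c_{\rm low}=0$, $c_{\rm high}=1$ and $c_{\rm tie}(r)=\mathrm{clip}(r+\alpha)$. Let $g_x(r)=r+\alpha-c_x(r)$. Each $g_x$ is nondecreasing and 1-Lipschitz, and $f_x(z)\le r$ if and only if $z\le g_x(r)$. With $\Psi=g_{x_1}\circ\dots\circ g_{x_m}$, this gives

$$\Pr(Z_m\le0\mid x_1,\dots,x_m)=\Pr(U-\alpha\le\Psi(0))=c_{\rm tie}(\Psi(0)).\tag{5}$$

We have $\Psi(0)+\alpha\in[\Sigma-E,\Sigma]$, which settles the cases $\Sigma\le0$ and $\Sigma\ge E+1$.

In the remaining case, close the word into a cycle by adding one tie. The continuous function $g_{\rm tie}(\Psi(r))-r$ equals $\Sigma>0$ for very negative $r$, and equals $\Sigma-E-1<0$ for large $r$. It therefore has a zero, which gives a periodic orbit around the cycle. Along this orbit, the withdrawals at the $E+1$ ties sum to $\Sigma$.

Take any tie on the cycle. Let $r$ be the value of the orbit just after it, and let $\Psi'$ be the composition of the other $m$ maps, so that $g_{\rm tie}(\Psi'(r))=r$. We claim that its withdrawal $c_{\rm tie}(\Psi'(r))$ equals $c_{\rm tie}(\Psi'(0))$. This is clear if $r=0$. Otherwise use the Lipschitz property:

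- If $r>0$, then $\Psi'(r)+\alpha=r+1$. Hence $\Psi'(0)+\alpha\ge1$, and both quantities equal $1$.
- If $r<0$, then $\Psi'(r)+\alpha=r$. Hence $\Psi'(0)+\alpha\le0$, and both quantities equal $0$.

Thus (5), summed over the $E+1$ words obtained by cutting the cycle at a tie, equals $\Sigma$. For each $i$, cutting at the $i$-th tie after the added one is a bijection of arrangements. Averaging over arrangements gives $\Sigma/(E+1)$. ∎

### Proof of Lemma 5.2

Replacing $(Z,U,\alpha)$ by $(-Z,1-U,1-\alpha)$ and exchanging low with high gives a chain of the same form, because $Z_m\ne0$ almost surely. So we treat only the minus events.

By Hoeffding's lemma, a variable $\xi\sim\mathrm{Ber}(v)$ satisfies

$$\mathbb Ee^{-\lambda(\xi-\alpha)}\le1\quad\text{whenever $\lambda$ lies between $0$ and $8(v-\alpha)$.}\tag{6}$$

We bound hitting probabilities by Ville's inequality for nonnegative supermartingales.

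**(a)** Fix $m$. Let $x\in(0,\alpha)$ solve $(m+1)\mathrm{kl}(x,\alpha)=\ell_m$. If there is no solution, time $m$ contributes nothing. Let $v'$ be the point of $[x,\alpha]$ nearest to $v_j$. We claim that

$$\Pr(p_m(j)\le x)\le\frac{e^{-(m+1)\mathrm{kl}(x,v')}}{1-\alpha}.$$

This is trivial if $v_j<x$. Otherwise $N_m(j)\ge G_m(j)$ stochastically dominates $\mathrm{Bin}(m,v')$. The claim then follows from Chernoff's bound and

$$(1-v')\Pr(\mathrm{Bin}(m,v')\le(m+1)x)\le\Pr(\mathrm{Bin}(m+1,v')\le(m+1)x).$$

Put $\lambda=\log\frac{\alpha(1-v')}{v'(1-\alpha)}\ge0$. Given the past and $p_m(j)\le x$, the chain later becomes positive with probability at most $e^{-\lambda(m+1)(\alpha-x)}$. This is trivial if $\lambda=0$. Otherwise $v_j\le v'$, and each step taken below zero satisfies $\mathbb Ee^{\lambda(\xi-\alpha)}\le e^{-\mathrm{kl}(\alpha,v')}\le1$.

Finally,

$$\mathrm{kl}(x,v')+\lambda(\alpha-x)=\mathrm{kl}(x,\alpha)+\mathrm{kl}(\alpha,v')\ge\mathrm{kl}(x,\alpha).$$

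So time $m$ contributes at most $e^{-\ell_m}/(1-\alpha)=\alpha/(n(m+1)(m+2))$. Sum over $m\ge0$.

**(b)** If $b\ge0$, then $e^{-8bZ_m}$ is a supermartingale by (6), and $Z_0\ge-1$. The chain therefore reaches $(-\infty,-H]$ with probability at most $e^{-8b(H-1)}$. If $b<0$, the same process is a supermartingale while $Z\le0$. A return from $(-\infty,-H]$ then has probability at most $e^{-8|b|H}$.

**(c)** Discard levels with $\pi_j=0$. The intervals $[b,a]$ of the remaining levels have disjoint interiors. There are three cases.

*Levels with $a\le0$.* Here $\pi_j\Pr(B_j^-)\le\pi_je^{8bH}\le\int_b^ae^{8Hy}\,dy$. These levels contribute at most $1/(8H)$ in total.

*The level with $b<0<a$, if there is one.* Let $F$ be the event of reaching $(-\infty,-H]$. As in (b), $\Pr(B_j^-)\le e^{-8|b|H}\Pr(F)$. On $F\setminus B_j^-$ the chain is eventually nonpositive. By Theorem 4.1 and the law of large numbers, this has probability at most $\lim_m\Pr(Z_m\le0)=|b|/\pi_j$. Hence

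$$\pi_j\Pr(B_j^-)\le\frac{|b|}{e^{8|b|H}-1}\le\frac1{8H}.$$

*Levels with $b\ge0$.* Define the positive decreasing function

$$\Phi(z)=\begin{cases}e^{-8a(z-1)}/(8a),&z\ge1,\\[2pt] 1/(8a)+\int_z^1e^{8b(1-y)}\,dy,&z\le1.\end{cases}$$

We check that $\Phi(Z_m)$ is a supermartingale.

- A step from $z\le0$ stays below $1$. There $\Phi$ is an increasing affine function of $e^{-8bz}$, so (6) applies. If $b=0$, it is affine in $z$ and the step has mean zero.
- For a step from $z>0$, note that $\Phi$ is an increasing concave function of $e^{-8az}$ on the whole line, because $b\le a$. Apply Jensen's inequality and (6).

Now $\Phi(Z_0)\le\Phi(-1)\le3e^{16b}/a$, and Jensen's inequality gives $\Phi(-H)\ge(H+1)e^{4b(H+1)}$. Since $H\ge6$, we get $\Pr(B_j^-)\le3e^{-2bH}/(aH)$. Together with (b) and $\pi_j\le a$, this yields

$$\pi_j\Pr(B_j^-)\le\min\{\pi_j,3/H\}\,e^{-2bH}.$$

Among the intervals $[b,a]$ that start in $[i/H,(i+1)/H)$, all but the last lie inside that bin. The bin therefore contributes at most $4e^{-2i}/H$.

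The three cases sum to at most $\big(\tfrac14+\tfrac4{1-e^{-2}}\big)/H<5/H$. ∎

### Proof of Theorem 4.2

The audit returns a superset of $T_{j_H}$, so its miscoverage is at most $\alpha$. This settles the case $q=1$. Assume $q<1$, so that $H>10$.

If level $j$ is excluded at time $\tau$ and included at time $M$, then $A_j^-\cup B_j^-$ occurs. By Theorem 4.1 and Lemma 5.2(a),

$$\mathbb Ev_{j_\tau}\le\alpha+\frac\alpha n+\sum_j\pi_j\Pr(B_j^-).$$

Let $\theta=\min_{0\le j\le J}|v_j-\alpha|$.

- If $\theta>\gamma$, then $\gamma<1$, and Lemma 5.2(b) bounds the last sum by $e^{-\gamma^2H}\le\alpha/n$.
- If $\theta\le\gamma$, the audit returns $T_J$ except with probability $2e^{-2H\gamma^2}\le\alpha/2$. It therefore saves at least $q\alpha/2=5/H$ in miscoverage, which offsets the last sum by Lemma 5.2(c).

In both cases, Steps 2 and 3 together have miscoverage at most $\alpha(1+2/n)$. Step 1 multiplies this by $1-2/n$. ∎

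### Proof of Theorem 4.3(a)

Here $C$ depends only on $\alpha$. Steps 1 and 2 of the algorithm contribute at most $2+qn\le Cn/H$ to the price. We may assume $q<1$. Assumption 3.2 gives $v_{j-1}=\sum_{i\ge j}w_i(\pi_i/w_i)\le\pi_j/w_j$, so

$$w_j\le2\pi_j/\alpha\qquad\text{whenever }v_{j-1}\ge\alpha/2.\tag{7}$$

**Size at time $M$.** By Theorem 4.1 we may use rule (1). Given $U=u$, the quantity $G_M(j)+uE_M(j)$ is a sum of $M$ i.i.d. variables in $[0,1]$ with mean $v_j+u\pi_j$. If $d=\alpha-v_j-u\pi_j\ge0$, Hoeffding's inequality bounds the probability of including $j$ by $e^{-2(Md-1)_+^2/M}\le e^{2-Md^2}$.

Since $h^\star=\sum_jw_j\int_0^1\mathbf 1\{v_j+u\pi_j>\alpha\}\,du$, we obtain

$$\mathbb Eh_{j_M}-h^\star\le e^2\sum_jw_j\int_0^1e^{-M(v_j+u\pi_j-\alpha)^2}du\le\frac{2e^2}\alpha\int_{\mathbb R}e^{-My^2}dy+e^{2-M\alpha^2/4}\le\frac CH.$$

The middle inequality splits the levels according to whether (7) applies.

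**Size at time $\tau$.** The same split and Lemma 5.2 give

$$\mathbb Eh_{j_\tau}-\mathbb Eh_{j_M}\le\sum_jw_j\Pr(A_j^+\cup B_j^+)\le\frac1n+\frac{10}{\alpha H}+e^{-4\alpha(H-1)}\le\frac CH.$$

**Number of labels.** The time $\tau$ is at most the number of times $m\ge0$ at which some $|Z_m(j)|<H$. Put $\eta=\alpha w/2$. Call level $j$ *near* if $[v_j,v_{j-1}]$ meets $(\alpha-\eta,\alpha+\eta)$. By (7), near levels have $\pi_j\ge\eta$, so there are at most three. By Lemma 5.1, each contributes at most $2H/\eta$ such times in expectation.

Every other level has $v_j\ge\alpha+\eta$ or $v_{j-1}\le\alpha-\eta$. If $j'$ is the largest level of the first kind, then all levels of that kind satisfy

$$Z_m(j)\ge G_m(j')-\alpha m-1.$$

For $m\ge2(H+1)/\eta$, the right side is below $H$ with probability at most $e^{-m\eta^2/2}$. These levels together contribute $O(H/\eta+1/\eta^2)$. The second kind is symmetric.

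Thus $\mathbb E\tau\le C(H/w+1/w^2)$. Since also $\tau\le H^2$, we have $\mathbb E\tau\le C\min\{H^2,H/w\}$. By (2),

$$R_n\le C\big(\min\{H^2,H/w\}+n/H\big).$$

Substituting the value of $H$ completes the proof. ∎

### Proof of Theorem 4.4(a)

Here constants may depend on the law, and $\theta=\min_j|v_j-\alpha|>0$. Let $\sigma_i=1$ if $j<k$, let $\sigma_i=-1$ if $j>k$, and let $\sigma_i=\operatorname{sign}Z_i(k)$ if $j=k$. In each case

$$|Z_m(j)|\ge-1+\sum_{i<m}\sigma_i\,(Z_{i+1}(j)-Z_i(j)).$$

Every summand has conditional mean at least $\theta$ and conditional range at most $1$. The Azuma–Hoeffding inequality gives

$$\Pr\big(\min_j|Z_m(j)|\le m\theta/2-1\big)\le Je^{-m\theta^2/2}.\tag{8}$$

By Borel–Cantelli, all signs are eventually constant, so $j_m$ converges to some $j_\infty$. Theorem 4.1 and the law of large numbers give $\Pr(j_\infty=j)=\rho_j$ for $j=k-1,k$. In particular, $\mathbb Eh_{j_\infty}=h^\star$.

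By Pinsker's inequality and (8), there is $C_1$ such that

$$\Pr(\tau>m)\le Je^{-m\theta^2/2}\qquad\text{for }m\ge C_1\log n.\tag{9}$$

Since $H$ grows polynomially in $n$, (9) and Lemma 5.2(a,b) give $\Pr(j_\tau\ne j_\infty)=O(1/n)$.

The audit contributes $qH=O(1)$ expected labels. Because $\gamma\to0$, Hoeffding's inequality and (8) show that it returns $T_{j_\infty}$ except with probability $O(e^{-cH})$. Hence

$$R_n\le\mathbb E[\tau(1-h_{j_\tau})]+O(1),$$

which is $O(\log n)$ by (9).

Now let $2\le k\le J-1$. The p-values do not depend on $n$. On $\{j_\infty=j\}$, the strong law gives $p_m(i)\to v_{i-1}$ for $i\le j$ and $p_m(i)\to v_i$ for $i>j$. Thus $\min_i\mathrm{kl}(p_m(i),\alpha)\to I_j$.

It follows that, almost surely as $n\to\infty$, we have $\limsup\tau/\log n\le1/I_{j_\infty}$. Also $\tau\to\infty$, so $j_\tau\to j_\infty$. By (9), $\tau/\log n$ is uniformly integrable. Therefore $\limsup\mathbb E[\tau(1-h_{j_\tau})]/\log n\le\Gamma$. ∎

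## B. Proofs of the Lower Bounds

### Proof of Theorem 4.3(b)

We use the following inequality (Kaufmann et al., 2016, Lemma 1). For mutually absolutely continuous laws $P,Q$ and any $\zeta\in[0,1]$ determined at time $\hat m$,

$$\mathbb E_P[\hat m]\,\mathrm{KL}(P,Q)\ge\mathrm{kl}(\mathbb E_P\zeta,\mathbb E_Q\zeta).\tag{10}$$

Their statement is for events. One extra random draw extends it to $\zeta$.

Put

$$x=\frac{\lceil J/2\rceil}J,\qquad u=\frac{\lceil Jn^{-1/3}\rceil}J,\qquad d=\frac\alpha{\sqrt{nu}}.$$

The hypotheses give $\frac12\le x\le\frac23$, $\ n^{-1/3}\le u\le x/2$, and $d\le\alpha u$. For $t\in\{0,d\}$, let $P_t$ be the law whose curve $V_t$ joins

$$(0,1),\qquad(x-u,\ \alpha-t+u),\qquad(x,\ \alpha-t),\qquad(1,0).$$

The three slopes have magnitudes at least $9/8$, exactly $1$, and at most $3/4$. So Assumption 3.2 holds, and $h^\star=x-t$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(P_0,P_d)\le3d^2/\alpha$.

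Let $R$ be the larger of the two prices, and write $h=h_{\hat\jmath}$. The slopes give

$$V_0(h)\ge\alpha-\tfrac78(h-x)+\tfrac18|h-x|,\qquad V_d(h)\ge\alpha-(h-x+d)+\tfrac18(x-u-h)_+.$$

Validity and (2) then imply

$$\mathbb E_0|h-x|\le\frac{7R}n,\qquad\mathbb E_d(x-u-h)_+\le\frac{8R}n,\qquad\mathbb E_d(x-h)\ge d-\frac Rn.$$

If $R>nd/36$, then $R>\alpha\sqrt{n/u}/36$. Otherwise, let $\zeta=\min\{(x-h)_+,u\}/u$. Then

$$\mathbb E_0\zeta\le\frac d{4u},\qquad \mathbb E_d\zeta\ge\frac{d-9R/n}u\ge\frac{3d}{4u}.$$

For $y\le z$ we have $\mathrm{kl}(y,z)\ge(z-y)^2/(2z)$, so the right side of (10) is at least $d/(6u)$. Hence $\mathbb E_0\hat m\ge\sqrt{n/u}/18$. On the other hand,

$$\tfrac13\mathbb E_0\hat m\le(1-x)\mathbb E_0\hat m\le\mathbb E_0[\hat m(1-h)]+n\,\mathbb E_0|h-x|\le8R.$$

In both cases $R\ge c_\alpha\sqrt{n/u}$. Finally, $u\le2\max\{1/J,n^{-1/3}\}$. ∎

This bound also holds for procedures that see $(X,Y)$ and return arbitrary sets. Take $X$ constant, $K=J$ and $s(x,y)=y$. Every set of normalized size $h$ then has miscoverage at least $V_t(h)$, which is all that the proof uses.

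### Two tools for the remaining proofs

**Optimality gaps.** For a strict law $P$, put $\kappa=w_k/\pi_k$ and $\Delta_j=h_j-h^\star+\kappa(v_j-\alpha)$. Then $\Delta_{k-1}=\Delta_k=0$, and $\Delta_j>0$ for all other $j$. For a valid procedure,

$$R_n/n\ge\mathbb Eh_{\hat\jmath}-h^\star=\mathbb E\Delta_{\hat\jmath}+\kappa(\alpha-\mathbb Ev_{\hat\jmath}),\tag{11}$$

and both terms on the right are nonnegative.

**Tilts.** For $0<v_i<1$, let $P^{i,t}$ give probability $t$ to $\{S>i\}$, while keeping the conditional laws on this event and its complement. Then $\mathrm{KL}(P,P^{i,t})=\mathrm{kl}(v_i,t)$ and $\mathrm{KL}(P^{i,t},P)=\mathrm{kl}(t,v_i)$.

Constants below may depend on $P$, $\alpha$ and the sizes $h_j$.

### Proof of Theorem 4.4(b)

By (11), at every generic law the output lies outside that law's pair $\{k-1,k\}$ with probability at most $n^{-1+o(1)}$. Also $\mathbb Ev_{\hat\jmath}\to\alpha$. Hence $P(\hat\jmath=j)\to\rho_j$ for $j\in\{k-1,k\}$.

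Fix such a $j$. Let $Q=P^{i,t}$, where either $i=j+1$ and $t$ is slightly above $\alpha$, or $i=j-1$ and $t$ is slightly below $\alpha$.

The tilt can disturb monotonicity only between levels $i$ and $i+1$. Strict monotonicity survives by (4) in the first case, and because $t<v_i$ in the second. Thus $Q$ is generic for $t$ close to $\alpha$. Its pair is $\{j+1,j+2\}$ or $\{j-2,j-1\}$, respectively, so $Q(\hat\jmath=j)\le n^{-1+o(1)}$.

Fix $\epsilon\in(0,1)$ and put $m=\lfloor(1-\epsilon)\log n/\mathrm{kl}(v_i,t)\rfloor$. Let $\Lambda$ be the log-likelihood ratio of $P$ to $Q$ on the first $m$ scores. By the law of large numbers,

$$P(\hat\jmath=j,\ \hat m\le m)\le P\big(\Lambda>(1-\tfrac\epsilon2)\log n\big)+n^{1-\epsilon/2}Q(\hat\jmath=j)\longrightarrow0.$$

Choose the $i$ that attains $I_j$, and let $t\to\alpha$ and $\epsilon\to0$. This gives $\liminf\mathbb E[\hat m\mathbf 1\{\hat\jmath=j\}]/\log n\ge\rho_j/I_j$. Multiply by $1-h_j$, sum over $j$, and use (2). ∎

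### Proof of Theorem 4.5

Let $m$ be the sample size and let $F=\{\hat\jmath>k\}$. By (11) and (2),

$$P(F)\le CR_n/n,\qquad R_n\ge m(1-h^\star-R_n/n).\tag{12}$$

Let $Q=P^{k,t}$ with $t>\alpha$. Validity at $Q$ gives $tQ(F^c)\le\alpha$, so $Q(F)\ge t-\alpha$. Let $\Lambda$ be the log-likelihood ratio of $Q$ to $P$ on $m$ scores.

**(a)** Take $t=\alpha+d$, with $d=((m+1)\log n)^{-1/2}$. Under $P$, each summand of $\Lambda$ has nonpositive mean and range at most $Cd$. Hölder's inequality with exponent $r=\log n$, followed by Hoeffding's lemma, gives

$$d\le Q(F)\le P(F)^{1-1/r}(\mathbb E_Pe^{r\Lambda})^{1/r}\le P(F)^{1-1/r}e^{Cmrd^2}\le C(R_n+1)/n.$$

The last step uses $y^{1-1/r}\le ey$ for $y\ge1/n$. By (12), either $R_n\ge n(1-h^\star)/2$ or $m\le CR_n$. In both cases $(R_n+1)^3\ge cn^2/\log n$.

**(b)** It suffices to consider a subsequence on which $R_n=O(\log n)$. Fix $t\in(\alpha,1)$. By Chebyshev's inequality, $\Lambda\le m\,\mathrm{kl}(t,v_k)+C_t\sqrt m$ except with $Q$-probability $(t-\alpha)/2$. Therefore

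$$P(F)\ge\tfrac12(t-\alpha)\exp\big(-m\,\mathrm{kl}(t,v_k)-C_t\sqrt m\big).$$

The first part of (12) gives $m\ge(1-o(1))\log n/\mathrm{kl}(t,v_k)$. Apply the second part and let $t\downarrow\alpha$. ∎

### Proof of Theorem 4.6

Let $m=\lfloor n^{2/3}\rfloor$, $d=c_1n^{-1/3}$ and $Q=P^{k,v_k+d}$. By Pinsker's inequality, we can choose $c_1>0$ so that the laws of the first $m$ scores under $P$ and $Q$ are within $1/4$ in total variation.

The tilt raises $v_j$ by $dv_j/v_k$ for $j\ge k$, and by $d(1-v_j)/(1-v_k)$ for $j<k$. At $j=k-1$ and $j=k$, these increases are positive multiples of $d$. At every other $j$ we have $\Delta_j>0$. So for some $c_2>0$,

$$h_j-h^\star+\kappa\big(Q(S>j)-\alpha\big)\ge c_2d\qquad\text{for all }j.$$

Every mixture with miscoverage at most $\alpha$ under $Q$ therefore has $\hat h\ge h^\star+c_2d$.

The event $F=\{\hat m\le m,\ \hat h<h^\star+c_2d\}$ thus has $Q(F)\le1/4$, and so $P(F)\le1/2$. Coverage under $P$ gives $P(\hat h\ge h^\star)\ge3/4$. With probability at least $1/4$, then, $F$ fails and $\hat h\ge h^\star$. On this event the excess cost is

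$$\hat m(1-h^\star)+(n-\hat m)(\hat h-h^\star)\ge\min\{m(1-h^\star),\ (n-m)c_2d\}\ge cn^{2/3}.\qquad∎$$

## C. Limitations and Future Work

The savings hold in expectation, and an individual run may use up to $M$ labels. The finite-sample constants, especially the audit probability, have not been optimized, and we report no experiments.

The optimality of $\Gamma$ is proved only under the conditions of Theorem 4.4(b), and only among procedures that observe scores and return thresholds. The optimal constant remains open when (4) fails, and when covariates may guide which examples are labeled.
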